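# The Exact Critical Speed for Sweeping a Sphere for Smart Evaders with a Short Sensor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a sphere of radius $R$ on which smart evaders move at speed at most $V_T$. One sweeper, carrying a line sensor of length $2r$ or a disk sensor of radius $r$, must detect all of them in finite time. We prove that whenever $r/R$ is below an absolute constant, this is possible if and only if the sweeper's speed is strictly greater than $\pi RV_T/r$. The threshold has no error term, and it is the same for every open initial region of area at least $2\pi R^2+3r^2$. Above the threshold, a rigid line formation succeeds along a spiral. At or below it, every trajectory fails, however irregular. The proof first shows that a sweeper succeeding at the threshold would have to move in a spiral, and then shows that this spiral cannot cross a great circle. The absolute constant is not computed.

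## 1 Introduction

The aim of this work is to find the exact speed a sweeper needs in order to guarantee detection of smart evaders. Such evaders know the sweeper's entire plan and are restricted only by their maximal speed $V_T$. The set of places where an undetected evader may be is called the evader region.

For a planar disk of radius $R_0$ and a sensor of length $2r$, Francos and Bruckstein [2] compared the cleaning rate with the expansion rate and arrived at the benchmark $\pi R_0V_T/r$. In [1] they designed spirals that come near it. For $R_0=10r$ they report a speed of $33.43V_T$, against a benchmark of $31.42V_T$. This raises two questions. Can the benchmark be the true critical speed? Can any other trajectory do better than a spiral?

We answer both questions for a short sensor on a sphere, the setting of a search over a whole planet. There the benchmark is $\pi RV_T/r$, because the evader region must at some moment fill half of the sphere.

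The rate comparison does not prove that this speed is necessary. Part of the boundary of the evader region lies along the sensor and does not expand. A disk sensor that zigzags clears a lane wider than $2r$. Moreover, the sweeper has to pass the halfway stage only once, so even a brief gain could be enough. An exact result must exclude all such gains.

**Contributions.** For one sweeper and $r/R$ below an absolute constant, we establish the following.

- No protocol of speed at most $\pi RV_T/r$ detects all evaders from an open region of area at least $2\pi R^2+3r^2$. Only the speed of the sensor's center is restricted.
- At every greater speed, a rigid line formation clears the whole sphere along a spiral, and none of its agents exceeds that speed.
- For these regions, therefore, neither a more complicated trajectory nor the replacement of the line by a full disk lowers the critical speed.

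**Comparison To Related Research**

The planar protocols in [1, 2], and the earlier paths of McGee and Hedrick [3], give sufficient speeds. We take from [2] the idea of balancing area against perimeter. The same idea appears in the control of moving sets [8], where the cleaning effort is not tied to a moving sensor.

Chkhartishvili and Shikin developed a geometric method that yields sufficient conditions for detection [5], and they studied search on closed surfaces [4]. Sufficiency is the easy half of our theorem, and we claim no priority for it in the case of a disk sensor. We know of no earlier matching necessary condition on the sphere.

For a straight channel, Washburn [6] obtained a universal bound by following evaders that run straight. His linearization of the relative speed is used in Section 3. Boergens [7] recently found the exact guardable width of a channel when the evader's speed is at least about $0.458$ times the guard's, and determined it up to an additive constant for slow evaders. He also records Washburn's value $2rV_s/V_T$ for the circumference of a cylinder that a sweeper of speed $V_s>V_T$ can guard. Those results concern a permanent barrier on a flat surface. On a sphere the barrier is temporary, its axis is free, and it shortens on both sides of the equator.

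## 2 Sweep Protocols on the Sphere

All distances are geodesic. The center of the sensor follows a $V_s$-Lipschitz curve $\gamma(t)$, $0\le t\le T$. The disk sensor is the closed disk $D(t)$ of radius $r$ about $\gamma(t)$. The line sensor is a diameter of $D(t)$, chosen by the protocol. An evader is a $V_T$-Lipschitz curve starting in a given open set $\Omega$. A protocol *succeeds* if every evader lies in the sensor at some time $t\le T$.

**Theorem 1.** *There is an absolute constant $r_0>0$ with the following property. Let $r\le r_0R$, let $\Omega$ have area at least $2\pi R^2+3r^2$, and put*
$$V_{LB}=\frac{\pi RV_T}{r}.$$

*(i) If $V_s\le V_{LB}$, no protocol succeeds, with either sensor.*

*(ii) If $V_s>V_{LB}$, the line sensor has a successful protocol in which none of its points moves faster than $V_s$.*

For example, $\Omega$ may be the whole sphere, or a circular region of radius $\pi R/2+r^2/R$.

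We normalize $R=V_T=1$. For (i) it is enough to treat the disk sensor with speed bound $V=\pi/r$. Throughout Sections 3–5 we assume, for a contradiction, that successful protocols exist along a sequence $r\to0$. The symbols $o(\cdot)$ and $O(\cdot)$ refer to this sequence and are uniform in time. The letters $c,C$ denote positive constants independent of $r$.

We write $|E|$ for area and $P(E)$ for perimeter. We use the coarea formula and the trace theorem for sets of finite perimeter [10], together with three standard facts.

- **Swept area.** A disk of radius $r$ whose center travels a length $L$ covers new area at most $2rL$.
- **Isoperimetry** (see [11]). On the unit sphere, $P(E)^2\ge|E|(4\pi-|E|)$, with equality only for caps.
- **Decomposition** [9]. The reduced boundary of an open set $E$ of finite perimeter is, up to zero length, a countable union of rectifiable Jordan curves whose lengths sum to $P(E)$. If $U_i$ is the smaller side of the $i$-th curve, then $1_E$ equals a constant plus $\sum\pm1_{U_i}$ almost everywhere. The planar theorem applies after stereographic projection from a point of $E$.

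**Paper Organization.** Section 3 bounds the cleaning rate when the evader region fills about half of the sphere. This bound has a small error. Section 4 deduces from it that the sweeper must move in a spiral during that stage. Section 5 compares consecutive cycles of the spiral, which removes the error and proves (i). Section 6 gives the protocol for (ii).

## 3 A Universal Bound on Cleaning Rate

Let $E(t)$ be the evader region. It is open, since a small rotation of an undetected path is undetected. Let $W(t)$ be the complement of $E(t)\cup D(t)$.

The reduced boundary of $E$, with outer normal $\nu$, consists of a *contact part* $K\subset\partial D$ and a *free part* $\Gamma$ of length $\ell$. Write $v=d\gamma/dt$, and let $\hat x$ be the unit tangent vector at $\gamma$ pointing toward $x$. The integral of $\hat x$ over any subset of $\partial D$ has norm at most $2r$.

**Lemma 1.** *The length $\ell$ is finite for almost every $t$. For every Lipschitz $\psi(x,t)\ge0$ and all $t<t'$,*
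$$\Big[\int_E\psi\Big]_t^{t'}\ \ge\ \int_t^{t'}\Big(\int_E\partial_t\psi+\int_\Gamma\psi-\int_K\psi\,v\cdot\hat x\Big).\tag{1}$$
*The integral over $K$ is at most $2\pi\sup\psi$.*

*Proof.* Suppose first that $\psi$ vanishes near the sensor. For small $h$, the set $E(t+h)$ coincides on the support of $\psi$ with the $h$-neighborhood of $E(t)$. The coarea formula for the distance to $E(t)$ gives (1) on short intervals, and these add up.

In general, multiply $\psi$ by a cutoff that rises linearly from 0 to 1 between distances $r+\epsilon$ and $r+2\epsilon$ from $\gamma$. In that annulus the cutoff has time derivative $-v\cdot\hat x/\epsilon$. The resulting term is bounded as $\epsilon\to0$, so taking $\psi=1$ shows that $\int\ell\,dt<\infty$. By the trace theorem the term converges to the contact term. The last assertion follows from $2rV=2\pi$. ∎

A *chart* with axis $z$ consists of the longitude $\theta$ and latitude $y$ for which $z$ is the north pole. Along curves we lift $\theta$ to the real line. For a curve of speed at most 1,
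$$\chi:=1-\dot\theta\cos y\ \ge\ \tfrac12\dot y^2 .\tag{2}$$
For a closed curve that runs once eastward near the equator, put
$$a=\oint\sin y\,d\theta,\qquad m=\oint x\times dx .$$
The number $2\pi+a$ is the area south of the curve, counted with multiplicity. Hence $a$ is the same in all nearby charts. The vertical and horizontal components of $m$ are
$$m\cdot z=\oint\cos^2y\,d\theta,\qquad m_\perp=-\oint(y+\sin y\cos y)e^{i\theta}\,d\theta .\tag{3}$$

The next lemma is a form of Wirtinger's inequality.

**Lemma 2.** *Let a closed curve on $[0,L]$ have speed at most 1. Suppose that $L=2\pi+o(1)$, $y=o(1)$, and $\theta$ increases by $2\pi$. For every measurable $B\subset[0,L]$,*
$$\int y^2\le0.26\int_{[0,L]\setminus B}\dot y^2+C\big(|B|^2+a^2+|m_\perp|^2\big).$$

*Proof.* We have $|\dot\theta|\le1+o(1)$, and $\dot\theta$ has mean $1+o(1)$. Hence $\dot\theta\to1$ in $L^2$. By the formulas for $a$ and $m_\perp$, the Fourier coefficients of $y$ of orders $0,\pm1$ are $O(|a|+|m_\perp|)+o(\|y\|_2)$.

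The other coefficients are those of $\dot y$ divided by $2\pi in/L$, with $|n|\ge2$. The part of $\dot y$ outside $B$ therefore contributes at most $\frac12+o(1)$ times its norm to $\|y\|_2$. The part in $B$ has coefficients $O(|B|)$ and contributes $O(|B|)$. Squaring gives the claim. ∎

We measure the sweeper's progress by a weighted area,
$$\Phi(t)=\int_{E(t)}(1+\kappa\,\gamma(t)\cdot x)\,dx+\tfrac12|D|-2\pi,\qquad \kappa=\frac{2r}{\pi V}=\frac{2r^2}{\pi^2}.$$
Put $\eta=r^{9/4}$. Since $|\int_Ex|\le\pi$, the assumption on $\Omega$ gives $\Phi(0)\ge(3-\pi/2-2/\pi)r^2>\eta$. Success gives $\Phi(T)<-\eta$.

By Lemma 1, $\Phi+Ct$ is nondecreasing. So there is an open interval $J$ on which $|\Phi|<\eta$, such that $\Phi$ tends to $\eta$ at its left end and to $-\eta$ at its right end. On $J$ we have $|E|=2\pi+O(r^2)$. Define
$$z(t)=-\frac{\int_Ex}{|\int_Ex|},\qquad X(t)=\int_\Gamma(1-\nu\cdot z)=\frac12\int_\Gamma|\nu-z|^2 .$$
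Call $t\in J$ *calm* if $\ell\le2\pi+4r$ and $X\le r^{9/8}$. The proof below shows that $z$ is defined whenever the first condition holds.

**Theorem 2.** *Under the standing assumption, the following hold on $J$.*

*(i) $\Phi(t')-\Phi(t)\ge-Cr^2(t'-t)$ for $t<t'$.*

*(ii) Every subinterval of length $Cr^{9/8}$ contains a calm time.*

*(iii) At a calm time, one boundary curve of $E$, called the front, runs once around the equator of $z(t)$ at latitude $o(1)$. The other curves have total length $O(r)$, and those among them that miss $D$ have total length at most $2r^{9/8}$. Outside these small curves, $E$ agrees almost everywhere with the region south of the front.*

*Proof.* Apply (1) with $\psi=1+\kappa\gamma\cdot x$. If $\ell>2\pi+4r$, the integrand is at least $(1-\kappa)\ell-2\pi(1+\kappa)-2r\ge r$.

Suppose that $\ell\le2\pi+4r$. The lengths $L_i$ of the boundary curves sum to at most $2\pi+O(r)$. Isoperimetry gives $|U_i|\le L_i^2/2\pi$. Since $1_E$ is constant outside $\bigcup U_i$, we also have $\sum|U_i|\ge2\pi-O(r^2)$. Thus the longest curve, the front, has length $2\pi+O(r)$. The others have total length $O(r)$ and enclose area $O(r^2)$.

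By compactness and the equality case of isoperimetry, the two sides of the front converge along subsequences to hemispheres. The uniform limit of the front contains their common great circle and has length at most $2\pi$. It is therefore that circle, traversed once. So $z$ is defined, and Lemma 2 applies to the front in the chart with axis $z$.

For any set $U$ of finite perimeter, $\int_{\partial U}\nu=-2\int_Ux$. Along the front, $\nu=x\times\dot x$. Hence the front has $a=O(r^2)$ and $m_\perp=O(r^2)$. Also $1-\nu\cdot z=1-\dot\theta\cos^2y\ge\dot y^2/2$. Lemma 2, with $B$ the contact part, gives $\int y^2\le0.52X+Cr^2$. By (3),
$$2\pi\ \ge\ 2\Big|\int_Ex\Big|=\int_{\Gamma\cup K}\nu\cdot z\ \ge\ 2\pi-0.6X-Cr^2 .\tag{4}$$
Put $G=\int_K\hat x$. On $K$ we have $\nu=-\hat x+O(r)$, so (4) yields
$$\ell\ge2\pi+0.4X+z\cdot G-Cr^2 .$$
By concavity of the square root,
$$(v-z)\cdot G\le2r\sqrt{V^2+1-2v\cdot z}\le2\pi+\frac rV-\frac{2r}{V}\,v\cdot z .$$
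By (4) again,
$$\int_E\partial_t\psi=\kappa\,v\cdot\int_Ex=-\frac{2r}V\,v\cdot z+O(rX+r^3).$$
The terms in $v\cdot z$ cancel, and the integrand in (1) is at least $0.3X-Cr^2$.

This proves (i). At times that are not calm the integrand is at least $cr^{9/8}$, and $|\Phi|<r^{9/4}$, which proves (ii). Finally, a small curve has $|\int\nu|\le2|U_i|=o(L_i)$. If it misses $D$, it contributes at least $L_i/2$ to $X$. This proves (iii). ∎

For $t,t'\in J$, the bound on swept area gives $|E(t)\triangle E(t')|\le4\pi|t-t'|+O(r^2)$. So $z$ is defined on all of $J$ and changes by $O(r)$ in time $O(r)$.

## 4 The Forced Spiral

From now on we use the clock $s=Vt$, and dots denote derivatives in $s$. The sweeper has speed at most 1, and evaders have speed at most $1/V$. By Theorem 2, the interval $J$ now has length at least $cr^{-3/4}$, and every subinterval of length $Cr^{1/8}$ contains a calm instant. Let $\theta(s),y(s)$ be the coordinates of the sweeper.

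**Theorem 3.** *After reflecting the protocol if necessary, the following hold for every $s\in J$ at distance at least 1 from its ends, in every chart with axis $z(s)+o(1)$.*

*(i) We have $y(s)=o(1)$. For $s'-s=O(r)$,*
$$\theta(s')-\theta(s)=s'-s+o(r),\qquad y(s')-y(s)=o(r).$$

*(ii) A point whose longitude is within $r$ of $\theta(s)$ lies in $E(s-5r)$ if its latitude is at most $y(s)$. It lies in $W(s+5r)$ if its latitude is at least $y(s)$.*

*Proof.* Choose calm instants $s_-<s<s_+$, each at distance between $r^{1/10}$ and $2r^{1/10}$ from $s$. All instants in this proof lie in $[s_-,s_+]$. On this interval the elapsed time is $o(r)$ and the sensor moves $o(1)$. Since $|\Phi|<\eta$, the area $|E|$ varies by $o(r^2)$. We call an area *negligible* if it is $o(r^2)$, and say that an inclusion holds *essentially* if it fails on a negligible set.

**Step 1: the sensor wastes almost no area.** Let $B$ be a disk of radius $O(r)$. Isoperimetry for $E\setminus B$ shows that the free boundary outside $B$ has length at least $2\pi-O(r)$. Apply (1) with $\psi$ increasing to the indicator of the exterior of $B$. The area of $E$ outside $B$ can decrease only negligibly. Since the total area is nearly constant, we obtain:

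(a) For $s'<s''$, $\ |E(s'')\cap B|\le|E(s')\cap B|+o(r^2)$.

Let $s''-s'=O(r)$, and let $\Sigma$ be the union of the sensor disks over $[s',s'']$. Take $B$ with $\Sigma$ in its interior. Now the contact term vanishes, so the area outside $B$ grows by at least $2r(s''-s')-o(r^2)$. Only points of $\Sigma\cap E(s')$ can be lost, since evaders may stand still. Together with the bound on swept area, this gives:

(b) The set $\Sigma\setminus D(s')$ has area $2r(s''-s')+o(r^2)$ and lies essentially in $E(s')$.

The $15r$ units of clock preceding any $s''\ge s_-+15r$ contain an instant whose disk misses $D(s'')$. Otherwise $\Sigma$ would have area at most $9\pi r^2$, contrary to (b). At that instant $D(s'')$ lies essentially in $E$, by (b). Applying (a) with $B=D(s'')$ gives:

(c) If $s'\le s''-15r$, then $D(s'')$ lies essentially in $E(s')\setminus E(s_+)$. In particular, $D(s')\cap D(s'')$ is negligible.

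(d) If $s'<s''<s'''$, then $D(s')\cap D(s''')$ lies essentially in $D(s'')$.

For $s'''-s'\ge15r$, statement (d) follows from (c). Otherwise $D(s''')\setminus D(s'')$ lies essentially in $E(s'')$ by (b), while $D(s')\cap E(s'')$ is negligible by (a).

**Step 2: the two fronts are locally straight.** By (c), the set $F=E(s_-)\setminus E(s_+)$ essentially contains arbitrarily many essentially disjoint sensor disks. By Theorem 2(iii), only $O(r^2)$ of its area lies outside a band of latitudes $o(1)$. Hence the sweeper has latitude $o(1)$ throughout.

Consider an arc of length $L=O(r)$ on either front. On its free part, calmness shows that the tangent differs from due east by $o(r)$ in integral. On its contact part, the integral of the tangent has norm at most $2r+o(r)$. So the displacement along the arc is $(L,0)$, with an error of at most $2r+o(r)$. The error is $o(r)$ if the arc misses the sensor.

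Let $h_\pm(\vartheta)$ be the latitude of any point of the front of $E(s_\pm)$ at longitude $\vartheta$. Let the *zone* $Z_\pm$ consist of the longitudes within $C_0r$ of $\theta(s_\pm)$. Choose $C_0$ so that $D(s_\pm)$ and the small curves touching it lie in the zone with a margin of $30r$.

Over intervals of length $O(r)$, the function $h_\pm$ varies by at most $2r+o(r)$, and by $o(r)$ outside $Z_\pm$. Put $w=h_--h_+$. Near a longitude outside both zones, $F$ is, up to a negligible set, a straight strip of width $\max(w,0)$. Sensor disks cover $F$, and by (c) each sensor disk in that vicinity lies essentially in the strip.

**Step 3: the strip is one lane wide.** Fix $\epsilon>0$. Outside the zones, $w$ cannot lie in $[\epsilon r,(2-\epsilon)r]$, because no disk fits in such a strip.

Nor can $w$ lie in $[(2+\epsilon)r,3r]$. To cover both edges of the strip, the center would have to pass within $o(r)$ of every nearby point on the two lines at distance $r$ inside the edges. Choose three such points forming an equilateral triangle of height $w-2r$. The intersection of any two of the three disks protrudes from the third by an area of order $r^2$. This contradicts (d).

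Since $w$ varies slowly, on each arc of longitudes between the zones exactly one of the following holds throughout:
$$w\le o(r),\qquad w=2r+o(r),\qquad w>3r .$$
The zones are at distance $o(1)$ from each other. The long arc between them contains longitudes that the sensor never approaches, so the first case holds there. Consequently the center never enters the long arc, and $w\le O(r)$ in both zones.

By (c), the instants at which the center is in a zone are covered by $O(1)$ intervals of length $30r$. So the zones are disjoint and the center enters the short arc between them. This excludes the first case on the short arc. Across one zone $w$ changes by at most $2r+o(r)$, which excludes the third. Hence $w=2r+o(r)$ on the short arc, and while the center is there,
$$y=h_-(\theta)-r+o(r)=h_+(\theta)+r+o(r).\tag{5}$$

**Step 4: the motion is uniform.** Take a window of length $L=O(r)$ during which the center is in the short arc. By (5) and (b), its longitude ranges over an interval of length at least $L-o(r)$. Its displacement in longitude is therefore $\pm L+o(r)$, and overlapping windows have the same sign.

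Now consider the gaps between the $O(1)$ intervals from Step 3. During a gap longer than $Cr$, the center goes from near one zone to near the other and passes the middle of the short arc. By (5) and (c), only one gap can do this. That gap must contain $[s_-+Cr,s_+-Cr]$. This proves (i), since the sign is consistent along $J$ and can be made positive by a reflection.

For (ii), let $B$ be the disk of radius $r^{1/10}/2V$ about the point in question. Its radius is $o(r)$, it is far from the small curves touching $D(s_\pm)$, and its area has order $r^{11/5}$. The other small curves enclose only $O(r^{9/4})$, which is less.

In the first case of (ii), $B$ lies south of the front of $E(s_-)$, by (5). So it contains a point of $E(s_-)$. An evader can walk from there to the center of $B$ by the instant $s-5r$, and the sensor does not meet $B$ before then. In the second case, $B$ lies north of the front of $E(s_+)$. If its center belonged to $E(s+5r)$, all of $B$ would belong to $E(s_+)$, which is impossible. ∎

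## 5 Comparison of Consecutive Sweeps

By adding windows, Theorem 3(i) holds for all bounded $|s'-s|$, with errors $o(r+|s'-s|)$. In a given chart, put
$$\rho=\chi+y^2,\qquad Q(s)=\int_{s-10r}^{s+10r}\rho .$$
Both vanish for motion along the equator at full speed. From (2) and Theorem 3,
$$1-\dot\theta=\chi-\tfrac12y^2+o(\rho),\qquad Q=o(r),\qquad |s'-s|\le2|\theta(s')-\theta(s)|+CQ(s).\tag{6}$$

### 5.1 Evaders That Follow the Sweeper

We first bound what the sweeper can gain by zigzagging. Put $\bar r=1.1r$. Let $y^-$ be the supremum of all parabolas with second derivative $-1/\bar r$ that lie below the function $y(s)$. Let $p$ be the right derivative of $y^-$. Define $y^+=-(-y)^-$, and put $f^-=y-y^-$ and $f^+=y^+-y$.

**Lemma 3.** *Let $y$ be a 1-Lipschitz function on an interval, with $|y(s)-y(s')|=o(r+|s-s'|)$. At distance at least $r$ from the ends, we have $p=o(1)$ and $f^\pm(s)^2=o(r)\int_{s-r}^{s+r}\dot y^2$. If $I$ is an interval whose $r$-neighborhood $I'$ lies in the domain, then*
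$$\int_If^\pm\le\frac{\bar r}4\int_{I'}\dot y^2,\qquad \int_Ip^2\le\int_{I'}\dot y^2 .$$

*Proof.* It suffices to treat $f=f^-$. The function $y^-+s^2/2\bar r$ is the convex envelope of $y+s^2/2\bar r$. On each component $(n-\mu,n+\mu)$ of $\{f>0\}$, the function $y^-$ is therefore a single parabola. Comparing $y(n)$ with the endpoint values gives $\mu^2/2\bar r=o(r+\mu)$, so $\mu=o(r)$.

On this component, $p=p_0+u$, with $p_0$ constant and $u=(n-s)/\bar r$. Both $u$ and $\dot f$ have mean zero, and
$$\int f=\bar r\int u\dot f,\qquad \int\dot y^2=\int p^2+\int\dot f^2+2\int u\dot f\ \ge\ 4\int u\dot f .$$
These relations give the integral bounds, since $p=\dot y$ almost everywhere on $\{f=0\}$. They also give $f^2\le2\mu\int\dot y^2$, and so $f=o(r)$.

Finally, the parabola through $(s,y^-(s))$ with slope $p(s)$ lies below $y$. Evaluating it at distance $\bar r\min(|p|,\frac12)$ in its rising direction shows that $p=o(1)$. ∎

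**Lemma 4.** *Let $d\ge-5r$, and suppose that $\theta\le\theta(s)+2\pi-3r$ on $[s-5r,s+d]$. Put $\tau=(d-\pi)/V$. Then $E(s+d)$ contains every point of longitude $\theta(s)$ whose latitude is less than*
$$y^-(s)+\tau-C\big(p(s)^2+r^2\big)|\tau|-o(Q(s)).\tag{7}$$

*Proof.* Let $x_0$ be such a point, with latitude $y_0$. Note that $|\tau|\le2r$. If $y_0\le y^-(s)-3r$, an evader can stand at $x_0$ from the instant $s-5r$ onward, by Theorem 3. So assume $|y_0-y^-(s)|\le3r$. Put $\varepsilon=p^2+r^2$.

Choose an angle $\phi=O(|p|+r)$ satisfying
$$\sin\phi\cos y_0+p\cos\phi=1/V .\tag{8}$$
Let an evader run at full speed along a great circle, arriving at $x_0$ at the instant $s+d$ with heading $\phi$ east of north. Its longitude stays within $o(r)$ of $\theta(s)$. At the instant $s-5r$ its latitude is at most $y(s)-r+o(r)$, so it is then in $E$. After $s+5r$ the sensor is too far away in longitude. It remains to check the instants $s+\sigma$ with $|\sigma|\le5r$.

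The offsets of the sweeper from $x_0$ in longitude and latitude are
$$\xi=\sigma+O(Q),\qquad \zeta=p\sigma-\frac{\sigma^2}{2\bar r}+e,$$
where $|\xi|\le2|\sigma|$, $e=O(r)$ and $e\ge y^-(s)-y_0$. Its components along the east and north unit vectors at $x_0$ are
$$\xi\cos y_0+O(\xi^2+|\xi\zeta|)\qquad\text{and}\qquad\sin\zeta+O(\xi^2).$$
Let $\beta$ and $\lambda$ be its longitude and latitude relative to the evader's great circle, with origin $x_0$. Rotating the components by $\phi$ and using (8), we get
$$\beta\ge\frac\sigma V+e-\frac{\sigma^2}{2\bar r}-C\sigma^2-C\varepsilon|e|-o(Q),\qquad |\lambda|\ge(1-o(1))|\sigma|-CQ-C|\phi e| .$$
Since $Q=o(r)$ and $e=O(r)$, the second estimate implies
$$\frac{\lambda^2}{2\tan r}\ge\frac{0.94\,\sigma^2}{2r}-C\varepsilon|e|-o(Q).$$
Put $\beta'=\beta+\tau-\sigma/V$. As $0.94>1/1.1$,
$$\beta'+\frac{\lambda^2}{2\tan r}\ \ge\ \tau+e-C\varepsilon|e|-o(Q)\ >\ 0 .$$
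The last inequality follows from $e\ge y^-(s)-y_0$, once the error terms in (7) are taken large enough.

The evader is at distance $r+\tau-\sigma/V$ behind $x_0$. The cosine of its distance from the sweeper is therefore $\cos\lambda\cos(r+\beta')$. By concavity of $\log\cos$,
$$\log\big(\cos\lambda\cos(r+\beta')\big)\le-\tfrac12\lambda^2+\log\cos r-\beta'\tan r<\log\cos r .$$
So the evader is not detected. ∎

A point from which an undetected path leads into $W$ is itself in $W$. Also, Theorem 3 is unchanged if we reverse the clock, change the signs of $\theta$ and $y$, and exchange $E$ with $W$. Hence Lemma 4 has a *mirror version*. Under the mirrored hypothesis, $W(s-d)$ contains the points of longitude $\theta(s)$ whose latitude exceeds $y^+(s)-\tau$ by more than the corresponding errors.

Let $S(\vartheta)$ be the first instant at which $\theta=\vartheta$, and put
$$Y(\vartheta)=y(S(\vartheta)),\qquad\delta(\vartheta)=Y(\vartheta+2\pi)-Y(\vartheta).$$
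The sweeper advances into the evader region where $\delta<0$. Apply Lemma 4 at $s'=S(\vartheta)$ and its mirror version at $s''=S(\vartheta+2\pi)$, both with $d=(s''-s')/2$. Then $2\tau=V^{-1}\int_{s'}^{s''}(1-\dot\theta)$. Since $E$ and $W$ are disjoint at the middle instant, (6) gives
$$\delta(\vartheta)\ \ge\ \frac1V\int_{s'}^{s''}\big(\chi-\tfrac12y^2-o(\rho)\big)-f^-(s')-f^+(s'')-o\big(Q(s')+Q(s'')\big).\tag{9}$$
Unlike Theorem 2(i), this inequality has no additive error. Every term vanishes for motion along the equator at full speed.

When integrating in $\vartheta$ we use that $\dot\theta\le1+o(1)$. It implies $\int F(S(\vartheta))\,d\vartheta\le(1+o(1))\int F\,ds$ for $F\ge0$, over corresponding ranges.

### 5.2 The Area Enclosed by a Cycle

The axis may drift over many cycles, so each cycle needs its own chart. Take $s_0$ at distance 2 from the left end of $J$. Given $s_k$, let $s_{k+1}\in[s_k+6,s_k+7]$ minimize the distance to $\gamma(s_k)$, and call that distance $g_k$. Then $g_k=o(1)$ and $s_{k+1}-s_k=2\pi+o(1)$.

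*Cycle $k$* is the interval $[s_k,s_{k+1}]$. Close its path by a shortest geodesic, and let $a_k,m_k$ be the quantities $a,m$ of this closed curve. *Chart $k$* has axis $z_k=m_k/|m_k|=z(s_k)+o(1)$, and $\theta(s_k)=0$. In chart $k$, define
$$q_k=\int_{s_k-40}^{s_k+40}\rho\,ds,\qquad H_k=rq_k+\int_0^{2\pi}|\delta|\,d\vartheta .$$
Put $\bar H_k=\sum_{|i-k|\le8}H_i$. All these quantities, and $a_k$, are $o(1)$. The statements below concern indices for which $s_k$ is at distance at least 200 from the ends of $J$.

**Lemma 5.** *We have $g_k^2=o(H_k)$ and $|z_{k+1}-z_k|\le C(H_k+H_{k+1})$. In chart $k$, $|S(2\pi i)-s_{k+i}|^2=o(\bar H_k)$ for $i=0,1,2$, and*
$$a_k=\int_0^{2\pi}\sin Y\,d\vartheta+o(\bar H_k),\qquad a_{k+1}-a_k=\int_0^{2\pi}\delta\,d\vartheta+o(\bar H_k).$$

*Proof.* Put $g=|\delta(0)|$ and fix a large $N$. If $|\delta|\ge g/2$ on $[0,Ng]$, then $g^2\le2H_k/N$.

Otherwise, on one of the two passes, $y$ changes by at least $g/4$ over a clock interval of length $L\le2Ng+o(r)$. Theorem 3 gives $g=o(r+L)$, so $g$ and $L$ are $o(r)$. By the Cauchy–Schwarz inequality and (2), $g^2\le32Lq_k=o(H_k)$. Since $N$ is arbitrary, $g^2=o(H_k)$ in all cases.

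Also $Q^2=o(r)q_k$, and $g_k\le g+CQ(s_k)$ by (6). This proves $g_k^2=o(H_k)$. We have $\theta(s_{k+i})=2\pi i+O(g_k+g_{k+1})$, so (6) gives $|S(2\pi i)-s_{k+i}|^2=o(H_k+H_{k+1})$.

For $i=0,1$, compare closed cycle $k+i$ with the path from $S(2\pi i)$ to $S(2\pi i+2\pi)$, closed along a meridian. Their difference is a closed curve whose squared length is $o(H_k+H_{k+1})$. By Stokes' theorem, a smooth form $F(\theta,y)\,d\theta$ has the same integral over both, up to that error.

Along the second path, the integral differs from $\int F(\vartheta,Y(\vartheta))\,d\vartheta$ only through the intervals $I$ on which $\theta$ is below its running maximum. Such an interval has the same longitude at both ends, so it contributes $O(|I|^2)$. By (6), $|I|=o(r)$ and $|I|\le C\int_I\rho$. These contributions total $o(rq_k)$.

Apply this to the forms defining $a$ and $m_\perp$. The first gives the two displayed formulas, since $Y=o(1)$. The second shows that the horizontal part of $m_{k+1}-m_k$ is $O(H_k+H_{k+1})$, which bounds $|z_{k+1}-z_k|$. ∎

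**Theorem 4.** *For all $j\le l$ in the stated range,*
$$a_l-a_j\ \ge\ \sum_{k=j}^{l-1}\big(c\bar H_k-Cra_k^2\big)-C(\bar H_j+\bar H_l).\tag{10}$$

*Proof.* Let $\chi_*$ and $y_*$ denote $\chi$ and $y$, evaluated on each cycle in that cycle's own chart. Let $\tilde y$ be a continuous function that differs from $y_*$ by a constant on each cycle. It satisfies the hypothesis of Lemma 3, and its squared derivative is at most $2\chi_*$. Let $\tilde f^\pm$ be its functions $f^\pm$.

By Lemma 5, on $|s-s_k|\le40$ the values of $y,\dot y,\chi$ in chart $k$ differ by $O(\bar H_k)$ from those in each cycle's own chart. On a window of length $2r$, therefore, $y-\tilde y$ is constant up to $O(r\bar H_k)$. The convex envelopes in Lemma 3 are computed from chords of length $o(r)$. Hence $f^\pm=\tilde f^\pm+O(r\bar H_k)$.

Integrate (9) over $0\le\vartheta\le2\pi$ in chart $k$. In the first term, an instant $s$ receives weight $2\pi\Lambda_k(s)+o(1)$. Here $\Lambda_k$ is the piecewise linear function equal to 1 at $s_{k+1}$ and to 0 at every other $s_i$. The $Q$ terms contribute $o(rq_k)$.

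The ranges of integration for $f^-$ and $f^+$ may be replaced by cycles $k$ and $k+1$, at a cost of $o(\bar H_k)$. Indeed, both $(f^\pm)^2$ and the squared mismatches of the endpoints are $o(\bar H_k)$, by Lemmas 3 and 5. Since $2\pi/V=2r$, we obtain
$$a_{k+1}-a_k\ge2r\int\Lambda_k\big(\chi_*-\tfrac12y_*^2\big)-\int_{s_k}^{s_{k+1}}\tilde f^--\int_{s_{k+1}}^{s_{k+2}}\tilde f^+-o(\bar H_k).\tag{11}$$

Let sums run over $j\le k<l$, and put
$$\mathcal X=\int_{s_j}^{s_l}\chi_*,\qquad\mathcal Y=\int_{s_j}^{s_l}y_*^2,\qquad\mathcal A=\sum a_k^2,\qquad\mathcal H=\sum H_k .$$
Write $\mathcal E$ for any error of size $o(\mathcal H)+O(\bar H_j+\bar H_l)$. Note that
$$\sum\bar H_k\le17(\mathcal H+\bar H_j+\bar H_l).\tag{12}$$
The functions $\Lambda_k$ sum to 1 except on the end cycles. Summing (11) and applying Lemma 3 to $\tilde y$ gives
$$a_l-a_j\ge2r\mathcal X-r\mathcal Y-1.1r\mathcal X-\mathcal E .$$
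The term $2r\mathcal X$ is the ground the sweeper loses by arriving late. The term $r\mathcal Y$ is its gain from using shorter parallels, and $1.1r\mathcal X$ bounds its gain from zigzagging.

Apply Lemma 2 to each closed cycle in its own chart, where $m_\perp=0$, with $B$ the closing segment. This gives $\mathcal Y\le0.52\mathcal X+C\mathcal A+o(\mathcal H)$. Hence
$$a_l-a_j\ge0.2r(\mathcal X+\mathcal Y)-Cr\mathcal A-\mathcal E.\tag{13}$$

By (9) and Lemma 3, the negative part of $\delta$ has integral at most $Crq_k$. Thus $H_k\le\int_0^{2\pi}\delta+Crq_k$. Summing, we get
$$\mathcal H\le a_l-a_j+Cr(\mathcal X+\mathcal Y)+\mathcal E .$$
Eliminate $\mathcal X+\mathcal Y$ by (13), absorb the term $o(\mathcal H)$, and use (12). The result is (10). ∎

### 5.3 The Critical Speed

It remains to connect the areas $a_k$ with the evader region.

**Lemma 6.** *For each $k$ there are instants $s',s''\in[s_k,s_k+9]$ with*
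$$\Phi(s')\ge a_k-C(\bar H_k+r^3),\qquad\Phi(s'')\le a_k+C(\bar H_k+r^3).$$

*Proof.* Work in chart $k$, and call an error *small* if it is $O(\bar H_k+r^3)$. In particular, $r^2\sqrt{q_k}$ is small. By averaging, choose $s'\in[s_k+8,s_k+9]$ with $Q(s')/r+y(s')^2\le Cq_k$. Put $\vartheta'=\theta(s')$.

For each $\vartheta\in[\vartheta'-2\pi,\vartheta']$, apply Lemma 4 at $S(\vartheta)$ with arrival instant $s'$. The first $4r$ of this range consists of the longitudes just ahead of the sensor. For those, use arrival instant $s'-4r$ and let the evaders wait.

On $[s'-4r,s']$ the sweeper deviates from uniform eastward motion by $O(r\sqrt{q_k})$. So any waiting evader that is detected lies in the eastern half of a disk of radius $r+O(r\sqrt{q_k})$ about $\gamma(s')$. That half-disk has area $|D|/2$ plus a small error.

In these applications,
$$\tau=(\vartheta'-\vartheta-\pi)/V+O(rq_k),$$
with a further error $O(r^2)$ on the first $4r$ of the range. Hence $\int\tau\,d\vartheta$ is small. By Lemma 3, the integrals of $f^-$ and of the error terms in (7) are small as well. The area south of a graph $h$ is $\int(1+\sin h)\,d\vartheta$, and $\sin(Y+\tau)=\sin Y+\tau+O(rY^2+r^3)$. Therefore
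$$|E(s')|+\tfrac12|D|-2\pi\ \ge\ \int_{\vartheta'-2\pi}^{\vartheta'}\sin Y\,d\vartheta-C(\bar H_k+r^3).$$
By Lemma 5 and the definition of $H_k$, the integral is $a_k+O(\bar H_k)$.

The same evaders fill all but $O(r+\sqrt{q_k})$ of the southern hemisphere. Since $|E(s')|=2\pi+O(r^2)$, we get $\gamma(s')\cdot\int_Ex=O(r+\sqrt{q_k})$. So the term of $\Phi$ containing $\kappa$ is small, and the first inequality follows.

For the second, choose $s''\in[s_k+2,s_k+3]$ in the same way. Apply the mirror argument to $W$ on the longitudes $[\theta(s''),\theta(s'')+2\pi]$, and use $|E|+|W|+|D|=4\pi$. ∎

*Proof of Theorem 1(i).* We first remove the endpoint terms from (10). With its constants, put
$$A_k=a_k-\sum_{i<k}(c\bar H_i-Cra_i^2),\qquad M_k=\max_{j\le k}(A_j-C\bar H_j),\qquad b_k=a_k+M_k-A_k .$$
The sequence $M_k$ is nondecreasing, and (10) gives $|M_k-A_k|\le C\bar H_k$. Thus $|b_k-a_k|\le C\bar H_k$ and $b_k=o(1)$. Using $a_k^2\le2b_k^2+C\bar H_k^2$ and changing the constants, we get
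$$b_{k+1}-b_k\ge c\bar H_k-Crb_k^2 .\tag{14}$$
In particular, once $b_k$ is positive it stays positive.

The interval $J$ contains at least $cr^{-3/4}$ cycles. Put $N=\lfloor r^{-1/2}\rfloor$. By Theorem 2(i), $\Phi$ falls by at most $O(r^{5/2})=o(\eta)$ over $O(N)$ cycles. So Lemma 6 gives
$$b_k+C\bar H_k\ge\eta/4\quad\text{for the first }N\text{ indices},$$
$$b_k-C\bar H_k\le-\eta/4\quad\text{for the last }N\text{ indices}.$$

Among the first $N$ indices, as long as $b_k\le0$, (14) yields $b_{k+1}-b_k\ge c(\eta-b_k)$. So $\eta-b_k$ shrinks geometrically, and $b_k$ becomes positive after $O(\log(1/r))$ cycles.

It is then positive for the last $N$ indices too. There (14) yields $b_{k+1}-b_k\ge c(\eta+b_k)$. Hence $\eta+b_k$ reaches $\eta(1+c)^{N-1}$, which tends to infinity. This contradicts $b_k=o(1)$. ∎

## 6 The Sliding Spiral Sweep Protocol

We now prove Theorem 1(ii). Let $V_s>\pi/r$. Put $b=r/\pi$, choose $\omega$ with $\pi/r<\omega<V_s$, and put $\epsilon=\min(\omega b-1,\,V_s-\omega)>0$.

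For $0<u<\pi$, let $x(u,\alpha)$ be the point
$$\big(b\cos u,\ \sin u,\ -\sqrt{1-b^2}\cos u\big)$$
rotated through the angle $\alpha$ about the polar axis. These coordinates cover the sphere except for two polar caps of radius $\arcsin b$. Latitude is an increasing function of $u$ alone, and the curves of constant $\alpha$ are geodesics of unit speed. A direct calculation gives $x_u\cdot x_\alpha=b$. Taking the component of an evader's velocity along $x_u$, we get
$$\frac{du}{dt}+b\,\frac{d\alpha}{dt}\le1 .\tag{15}$$

At time $t$ the formation occupies the segment
$$\{x(u,\omega t):|u-n(t)|\le r\},\qquad n(t)=\pi-2r-\epsilon t,$$
and it stops when $n=2r$. It rotates about the axis while sliding slowly along itself. Each of its points has speed at most $\omega+\epsilon\le V_s$. At the equator it is tilted from the meridian by $\arcsin(V_T/V_{LB})$, which is the spiral angle of [1] at the critical speed.

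Suppose that an evader crosses the moving band $|u-n|\le r$ from south to north, and that the crossing takes time $\Delta t$. Then $\Delta u=2r-\epsilon\Delta t$, and (15) gives
$$b\,\Delta(\alpha-\omega t)\le-2r+(1+\epsilon-\omega b)\Delta t\le-2\pi b .$$
So $\alpha-\omega t$ passes through a multiple of $2\pi$ while the evader is in the band, and the evader is detected. Therefore an undetected evader that starts farther than $4r$ from the north pole ends within $4r$ of the south pole.

### 6.1 The End Game

Cover the disk of radius $5r$ about a pole by a bounded number of straight lanes of width $r$. Sweep each lane with the sensor centered on it and held across it, starting and ending a distance $r$ beyond the disk. Including the moves between lanes and to or from the spiral, each point of the sensor travels at most $Cr$. The maneuver takes time at most $Cr/V_s$, which is less than $r/4$ when $r_0$ is small enough.

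An evader that is within $4r$ of the pole at some moment of the maneuver stays within $r/4$ of one point of one lane. It is ahead of the sensor when that lane's sweep begins, behind it when the sweep ends, and always between the tracks of its tips. So it is detected.

Perform this maneuver at the north pole before the spiral, and at the south pole after it. All evaders are then detected, which completes the proof of Theorem 1. ∎

## 7 Conclusions

For one sweeper with a sufficiently short sensor on a sphere, and an open initial region of area at least $2\pi R^2+3r^2$, the critical speed is exactly $\pi RV_T/r$. A spiral line formation succeeds at every greater speed, and at the critical speed itself even a disk sensor fails.

The area argument alone is not exact, but it forces the sweeper into a spiral. Along that spiral, the delay caused by detours costs more than zigzags and shorter parallels gain, apart from a term quadratic in the distance from a great circle. That term is too small to carry the spiral across.

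The proof gives no numerical value for $r_0$, and we have not optimized the sweep time. It also does not determine the exact critical speed for long sensors, for teams of independent sweepers, or for the planar disk of [1].
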